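\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,algorithm,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\let\hat\widehat
\let\tilde\widetilde

\title{\huge How Much Pessimism Does Offline RL Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
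\begin{document}
\maketitle

\begin{abstract}
We revisit offline reinforcement learning (RL) in linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and a finite action set $\cA$. Jin, Yang and Wang bound the suboptimality by $\tilde O(dH)$ times the expected uncertainty of the features that the optimal policy visits. Later work reduced $d$ to $\sqrt d$, and replaced $H$ by conditional variances when the data are i.i.d.\ and cover every direction.

We give two polynomial-time algorithms with smaller leading terms. Neither assumes coverage, and both have a remainder of second order in the uncertainty. The first accepts adaptively collected data and has a variance-weighted bound in the expected feature of any comparator. From $K$ i.i.d.\ trajectories with single-policy concentrability $C$ it attains the minimax leading term $\tilde O(\sqrt{dH^3C/K})$. The second, for i.i.d.\ trajectories, replaces the factor $\sqrt d$ by $\sqrt{\log|\cA|}$ on arbitrary state spaces. Lower bounds show that adaptive data force the factor $\sqrt d$ even with two actions, and that the known bound in terms of the variance of the optimal value function is false without uniform coverage.
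\end{abstract}

\section{Introduction}
An offline learner must choose a policy from logged trajectories, and it cannot test the choices about which the log says little. Pessimism deals with this by maximizing a lower confidence bound on the value. The guarantee that results is only as good as the width of that bound.

For linear MDPs, \citet[Theorem 4.4]{jyw} prove that pessimistic value iteration (PEVI) satisfies
\begin{equation}\label{eq:jyw}
\SubOpt\le \tilde O(dH)\sum_{h=1}^H\EE_{\pi^*}\|\phi_h\|_{\Lambda_h^{-1}},
\end{equation}
where $\phi_h$ is the feature visited at step $h$ and $\Lambda_h$ is the Gram matrix of the data. Their only assumption on the data is \emph{compliance}, which permits adaptive collection. The strongest improvements that we know of go in two different directions:
\begin{itemize}
\item[(i)] \citet{zanette} save a factor $\sqrt d$ and move the expectation inside the norm, but keep the factor $H$.
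\item[(ii)] \citet{xiong} save $\sqrt d$ and absorb $H$ into a variance-weighted Gram matrix $\Sigma_h\succeq\Lambda_h/H^2$. They need i.i.d.\ trajectories whose feature covariance has its least eigenvalue bounded below (\emph{uniform coverage}), and they remark that using variances seems difficult without it.
\end{itemize}
Both retain a factor $\sqrt d$. This leaves the following question:
\begin{center}
{\it Which part of the factor $\sqrt d\,H$ is necessary when nothing is assumed about coverage?}
\end{center}

We answer it at leading order, through three results.
\begin{enumerate}[(i)]
\item \emph{The factor $H$ can be replaced by variances under compliance alone} (Theorem \ref{thm:global}), with the expectation inside the norm. The relevant variance is that of the optimal value of an MDP that stops on leaving the covered region. For i.i.d.\ data this gives the minimax leading term under single-policy concentrability (Corollary \ref{cor:conc}), a factor $\sqrt H$ below what the bound of \citet{zanette} gives.
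\item \emph{For i.i.d.\ trajectories, $\sqrt d$ can be replaced by $\sqrt{\log|\cA|}$} (Theorem \ref{thm:point}). On well-explored data with polynomially many actions, the rate becomes $\tilde O(\sqrt d\,H^2/\sqrt K)$. The two works above give $\tilde O(dH^2/\sqrt K)$, and \citet{jyw} give $\tilde O(d^{3/2}H^2/\sqrt K)$.
\item \emph{Neither qualification can be dropped} (Theorem \ref{thm:lower}). For every algorithm, result (ii) fails on adaptive data, and result (i) fails with the variance of the ordinary optimal value function.
\end{enumerate}
Table \ref{tab} compares the leading terms. Our two bounds also contain a remainder, equal to $H$ times the probability that the comparator meets a poorly covered state-action pair. It is zero for large well-explored datasets and of order $1/K$ under single-policy coverage. It can dominate when $K$ is below a polynomial in $d$ and $H$, and we claim no improvement in that range.

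\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Data & Uniform coverage & Leading term\\ \hline
\citet{jyw} & adaptive & not needed & $dH\sum_h\EE\|\phi_h\|_{\Lambda_h^{-1}}$\\
\citet{zanette} & adaptive & not needed & $\sqrt d\,H\sum_h\|\EE\phi_h\|_{\Lambda_h^{-1}}$\\
\citet{xiong} & i.i.d. & needed & $\sqrt d\sum_h\EE\|\phi_h\|_{\Sigma_h^{-1}}$\\ \hline
Theorem \ref{thm:global} & adaptive & not needed & $\sqrt{d\min\{d,\log|\cA|\}}\sum_h\|\EE\phi_h\|_{\Sigma_h^{-1}}$\\
Theorem \ref{thm:global} & i.i.d. & not needed & $\sqrt d\sum_h\|\EE\phi_h\|_{\Sigma_h^{-1}}$\\
Theorem \ref{thm:point} & i.i.d. & not needed & $\sqrt{\log|\cA|}\sum_h\EE\|\phi_h\|_{\Sigma_h^{-1}}$\\ \hline
\end{tabular}
\caption{Leading terms up to logarithms. In the last three rows the trajectory is stopped when it leaves the covered region. Regularizers differ between rows.}\label{tab}
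\end{table}

\subsection{Related Works}
Linear MDPs in the form used here are due to \citet{jin20}. Pessimism at the initial state only, which puts the expectation inside the norm, comes from \citet{zanette} and \citet{xiebc}. The convex program in Algorithm \ref{alg:global} is a weighted version of the critic of \citet{zanette}. We replace their mirror descent actor by a step in the style of \citet{fw}. This keeps every iterate nearly optimal at every state, which is what allows one set of variance weights to serve throughout. Regularized greedy policies of a pessimistic Q-function are studied under general function approximation by \citet{lsw}.

Variance-weighted regression was developed for online RL by \citet{zhou} and brought to offline policy optimization by \citet{yin22}, who also consider bounds with the expectation inside the norm. \citet{xiong} repair a dependence issue in that analysis by separating a reference function from a small advantage, a device that we reuse. Both offline papers assume uniform coverage. For tabular MDPs, the optimal horizon dependence under single-policy concentrability is known \citep{xiepf,yin21,li24}. For general Bellman complete classes in the discounted setting, \citet{xixie} show that the tabular horizon dependence is not achievable offline. Corollary \ref{cor:conc} shows that episodic linear MDPs behave like tabular ones in this respect. Stopping outside a known region is an old idea \citep{ks}, used offline by \citet{morel}, \citet{liu20} and \citet{yin21}.

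Widths without $\sqrt d$ are classical for linear bandits with few arms \citep{chu}. \citet{xiong} obtain them when the set of \emph{all} features is finite, paying for its log-cardinality, and \citet{lms} refine the dimension dependence for offline contextual bandits. Theorem \ref{thm:point} allows infinitely many features. It uses the fact that one measure dominates all transitions, which \citet{amortila} combine with random projections for a different purpose. The cost of adaptive designs in linear regression is known from \citet{khamaru} and \citet{lattimore}. Our first lower bound adapts their idea to bounded rewards and to decisions.

\section{Preliminaries}
\subsection{Linear MDP and Performance Metric}
Consider an episodic MDP with horizon $H$, a measurable state space $\cS$, a finite action set $\cA$ and random rewards in $[0,1]$. Write $z=(s,a)\in\cZ=\cS\times\cA$. For bounded $f\colon\cS\to\RR$, let $(\PP_hf)(z)$ and $(\Var_hf)(z)$ be the mean and variance of $f(s_{h+1})$ given $z_h=z$, and let $(\BB_hf)(z)=\EE[r_h\mid z_h=z]+(\PP_hf)(z)$. The initial state $x$ is given, and $\EE_\pi,\PP_\pi$ refer to running a Markov policy $\pi$ from $x$. With $V^\pi_h$ the value function and $V^*_h=V_h^{\pi^*}$ the optimal one, $\SubOpt(\pi)=V_1^*(x)-V_1^\pi(x)$.

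\begin{definition}[Linear MDP]\label{def:lin}
There are a known map $\phi\colon\cZ\to\RR^d$, unknown vectors $\theta_h$ and unknown $\RR^d$-valued measures $\mu_h$ such that, at step $h$ and pair $z$, the mean reward is $\phi(z)^\top\theta_h$ and the next state has law $\phi(z)^\top\mu_h$. Moreover $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.
\end{definition}
The normalization of \citet{jyw} implies this one. We write $\phi_h=\phi(z_h)$ and $w_h[f]=\theta_h+\int f\,d\mu_h$, so that $\BB_hf=\phi^\top w_h[f]$ and $\|w_h[f]\|\le\sqrt d(1+\|f\|_\infty)$.

\subsection{Offline Data}
The dataset consists of $K$ trajectories $(s_h^\tau,a_h^\tau,r_h^\tau)_h$, with pairs $z_h^\tau$ and features $\phi_h^\tau$. Following \citet{jyw}, it is \emph{compliant} if, given $(z_h^j)_{j\le\tau}$ and $(r_h^j,s_{h+1}^j)_{j<\tau}$, the pair $(r_h^\tau,s_{h+1}^\tau)$ has the law that the MDP prescribes at $z_h^\tau$.

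Fix a confidence parameter $\xi\in(0,1)$ and put
\[
N=100\,dHK(1+\log|\cA|)/\xi,\qquad \zeta=\log N,\qquad\lambda=10\zeta .
\]
We treat two settings. Each comes with three index sets, called folds, and an integer $m$.
\begin{itemize}
\item[(C)] The data are compliant. Here $\cT_0=\cT_1=\cT_2=[K]$ and $m=\min\{d,\lceil56\zeta+8\log|\cA|\rceil\}$.
\item[(I)] The data are compliant, the trajectories are i.i.d., and $3$ divides $K$. Here $\cT_0,\cT_1,\cT_2$ are disjoint thirds of $[K]$ and $m=1$. We write $\EE_b$ for the expectation over one data trajectory.
\end{itemize}
Let $\Lambda_h=\lambda I+\sum_{\tau\le K}\phi_h^\tau(\phi_h^\tau)^\top$, and let $\Lambda_{h,i}$ be the same matrix with the sum restricted to $\cT_i$. We write $\|v\|_M=(v^\top Mv)^{1/2}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Throughout,
\[
\beta=c_1\sqrt{dm\zeta}
\]
for a sufficiently large absolute constant $c_1\ge1$.

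\section{What Inflates the Penalty?}
\subsection{The Horizon: Values That Cannot Be Learned}
To replace $H$ by a standard deviation, one must know the value function at the next states in the data. Without coverage, $V^*$ cannot be learned there. We therefore change the target.

Given sets $G_h\subseteq\cZ$, the \emph{stopped MDP} offers at step $h$ and state $s$ the actions
\[
\cA_h(s)=\{a:(s,a)\in G_h\}\cup\{\bot\}.
\]
The new action $\bot$ ends the episode with no further reward. Accordingly we set $\phi(s,\bot)=0$ and $(\BB_hf)(s,\bot)=0$. The optimal values of the stopped MDP are
\[
V^\dagger_{H+1}=0,\qquad V_h^\dagger(s)=\max_{a\in\cA_h(s)}(\BB_hV_{h+1}^\dagger)(s,a).
\]
A policy of the stopped MDP is run in the original one by playing a fixed action in place of $\bot$. Rewards are nonnegative, so this cannot lower its value. Along a trajectory of the original MDP, let $J_h$ be the indicator that $z_i\in G_i$ for all $i\le h$, with $J_0=1$.

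\begin{lemma}[Stopped Decomposition]\label{lem:stop}
Let $\pi$ be any policy.
\begin{enumerate}[(a)]
\item Let $V_h\ge0$ and $\iota_h$ be bounded functions with $V_{H+1}=0$ and $V_h(s)\ge(\BB_hV_{h+1})(s,a)-\iota_h(s,a)$ on $G_h$. Then
$V_1^\pi(x)-V_1(x)\le\sum_h\EE_\pi[J_h\iota_h(z_h)]+H\,\PP_\pi(J_H=0)$.
\item $\sum_h\EE_\pi[J_h(\Var_hV_{h+1}^\dagger)(z_h)]\le2H^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $V_h\ge0$, we have $\EE_\pi[J_{h-1}V_h(s_h)]\ge\EE_\pi[J_h(r_h+V_{h+1}(s_{h+1})-\iota_h(z_h))]$. Sum over $h$ and use $V_1^\pi(x)\le\sum_h\EE_\pi[J_hr_h]+H\,\PP_\pi(J_H=0)$.

(b) Put $X_h=J_{h-1}V_h^\dagger(s_h)$ and $Y_h=J_h(\PP_hV_{h+1}^\dagger)(z_h)$. Then $Y_h$ is the conditional mean of $X_{h+1}$, and $0\le Y_h\le X_h\le H$. As $X_{H+1}=0$, the sum in (b) is
\[
\sum_h\EE_\pi[X_{h+1}^2-Y_h^2]\le\sum_h\EE_\pi[X_h^2-Y_h^2]\le2H\sum_h\EE_\pi[X_h-X_{h+1}]\le2H^2.\qedhere
\]
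\end{proof}

\subsection{The Dimension: States That Are Never Visited}
A confidence bound that holds at every state at once costs $\sqrt d$. In a linear MDP this is more than is needed. Call $B\subseteq\cS$ \emph{negligible at step $h$} if it contains none of the data states $s_h^\tau$ and, when $h\ge2$, every transition at step $h-1$ enters $B$ with probability at most $N^{-3}$.

\begin{lemma}[Domination]\label{lem:dom}
Let $B\subseteq\cS$ be a jointly measurable random set, and let $\cG$ be a $\sigma$-algebra that determines $(s_h^\tau)_{\tau\le K}$. Suppose that, conditionally on $\cG$, each state lies in $B$ with probability at most $N^{-6}$. Then, with probability at least $1-1/N$, the set $B$ is negligible at step $h$ and $x\notin B$.
\end{lemma}
\begin{proof}
For $h\ge2$, the deterministic measure $\nu=\sum_{i\le d}|\mu_{h-1}^{(i)}|$ has mass at most $d^{3/2}$ and dominates every transition law at step $h-1$. Fubini's theorem gives $\EE\,\nu(B)\le d^{3/2}N^{-6}$. By Markov's inequality and a union bound, the conclusion fails with probability at most $d^{3/2}N^{-3}+(K+1)N^{-6}\le1/N$.
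\end{proof}
No policy reaches a negligible set with appreciable probability, even a policy chosen after seeing the data. A union bound over the actions at one state therefore suffices.

\section{Less Pessimism Suffices}
\subsection{Covered Region and Variance Weights}
Both algorithms start from the following pilot. It takes a variance floor $\rho\in[1,H]$ and a coverage threshold $\eta\le\rho/(100H^2\beta)$.

\begin{algorithm}[H]
\caption{Pilot}\label{alg:pilot}
\begin{enumerate}
\item In setting (I), let $u_h(z)=\|\phi(z)\|_{\Lambda_{h,0}^{-1}}$.

In setting (C), let $R=I$ if $m=d$. Otherwise draw $R\in\RR^{m\times d}$ with independent $\mathrm N(0,1/m)$ entries. Round the entries of $R\Lambda_h^{-1/2}$ to the nearest multiples of $N^{-2}$ to get $S_h$. Let $u_h(z)$ be $\|S_h\phi(z)\|$ clipped to the interval $[\frac12\|\phi(z)\|_{\Lambda_h^{-1}},\,2\|\phi(z)\|_{\Lambda_h^{-1}}]$.

In both settings, put $G_h=\{z:u_h(z)\le\eta\}$.
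\item Set $V'_{H+1}=0$. For $h=H,\dots,1$, let $b_{h,0},b_{h,1},b_{h,2}$ be the ridge estimates $\Lambda_{h,1}^{-1}\sum_{\tau\in\cT_1}\phi_h^\tau y^\tau$ for the responses $y^\tau=r_h^\tau+V'_{h+1}(s_{h+1}^\tau)$, $V'_{h+1}(s_{h+1}^\tau)$ and $V'_{h+1}(s_{h+1}^\tau)^2$, respectively. Set
$V'_h(s)=\min\{H,\max_{a\in\cA_h(s)}\phi(s,a)^\top b_{h,0}\}$.
\item On $G_h$, let $\hat\sigma_h^2$ be $\phi^\top b_{h,2}-(\phi^\top b_{h,1})^2$ clipped to $[\rho^2,H^2]$. Off $G_h$, let $\hat\sigma_h=H$.
\end{enumerate}
\end{algorithm}
The random projection describes $G_h$, up to a negligible set, by $dm$ numbers instead of $d^2$. Our bounds involve the true variances in the stopped MDP:
\begin{equation}\label{eq:sigma}
\sigma_h^2=\begin{cases}\max\{\rho^2,\Var_hV_{h+1}^\dagger\}&\text{on }G_h,\\H^2&\text{off }G_h,\end{cases}
\qquad
\Sigma_h=\kappa I+\sum_{\tau\in\cT_2}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{\sigma_h^2(z_h^\tau)} .
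\end{equation}
Each theorem specifies the regularizer $\kappa$. The algorithms use the matrix $\hat\Sigma_h$, defined in the same way from $\hat\sigma_h$, and the estimator
\[
\hat w_h(f)=\hat\Sigma_h^{-1}\sum_{\tau\in\cT_2}\phi_h^\tau\,\frac{r_h^\tau+f(s_{h+1}^\tau)}{\hat\sigma_h^2(z_h^\tau)} .
\]
The remainder in both theorems is $Hq(\pi)$, where
\begin{equation}\label{eq:q}
q(\pi)=\PP_\pi\Bigl(\max_h\|\phi_h\|_{\Lambda_h^{-1}}>\eta/3\Bigr)\le\frac9{\eta^2}\sum_{h=1}^H\EE_\pi\|\phi_h\|^2_{\Lambda_h^{-1}} .
\end{equation}
Inside $\EE_\pi$ and $\PP_\pi$, all objects built from the data are held fixed.

\subsection{Variance-Aware Pessimism: Compliant Data}
Let $\delta=1/(10HK)$, $t=\delta/(2\log(|\cA|+1))$ and $\alpha=\delta t/(4dK^2H^6)$. For $w=(w_h)$ and $v=(v_h)$ in $(\RR^d)^H$ and $a\in\cA_h(s)$, define
\begin{gather*}
V_h^w(s)=t\log\sum_{a'\in\cA_h(s)}e^{\phi(s,a')^\top w_h/t},\qquad
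\pi_h^w(a\mid s)=e^{(\phi(s,a)^\top w_h-V_h^w(s))/t},\\
U_h^{w,v}(s)=\sum_{a'\in\cA_h(s)}\pi_h^w(a'\mid s)\,\phi(s,a')^\top v_h,\qquad V_{H+1}^w=U_{H+1}^{w,v}=0 .
\end{gather*}

\begin{algorithm}[H]
\caption{Pessimistic Descent}\label{alg:global}
\begin{enumerate}
\item Run the pilot. For $h=H,\dots,1$, set $w_h=\hat w_h(V_{h+1}^w)$.
\item Find $v$ minimizing $U_1^{w,v}(x)$ subject to $\|v_h\|\le H\sqrt d$ and $\|v_h-\hat w_h(U_{h+1}^{w,v})\|_{\hat\Sigma_h}\le\beta$ for all $h$.
\item If $U_1^{w,v}(x)\ge V_1^w(x)-2\delta$, return $\hat\pi=\pi^w$ and $L=V_1^w(x)-2\delta$. Otherwise replace $w$ by $(1-\alpha)w+\alpha v$ and go to step 2.
\end{enumerate}
If step 2 is infeasible, or more than $2H/(\alpha\delta)$ updates occur, return any policy and $L=0$.
\end{algorithm}
Step 2 is a second-order cone program, and it is solved $\mathrm{poly}(d,H,K,\log|\cA|)$ times. We have not tried to make this polynomial small.

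\begin{theorem}[Variance-Aware Suboptimality]\label{thm:global}
In setting (C) or (I), take any $\rho\in[1,H]$, $\eta=\rho/(100H^2\beta)$ and $\kappa=\lambda/H^2$. With probability at least $1-\xi$, the output of Algorithm \ref{alg:global} satisfies $L\le V_1^{\hat\pi}(x)$ and, for every policy $\pi$,
\begin{equation}\label{eq:global}
V_1^\pi(x)-L\le6\beta\sum_{h=1}^H\bigl\|\EE_\pi[J_h\phi_h]\bigr\|_{\Sigma_h^{-1}}+Hq(\pi)+\frac1K .
\end{equation}
For $\pi=\pi^*$, the right-hand side bounds $\SubOpt(\hat\pi)$.
\end{theorem}
\begin{proof}See Section \ref{sec:pfglobal}.\end{proof}

\noindent{\bf Comparison of Leading Terms:} In setting (C) we have $H^2\Sigma_h\succeq\Lambda_h$, and hence
\[
\|\EE_\pi[J_h\phi_h]\|_{\Sigma_h^{-1}}\le H\|\EE_\pi[J_h\phi_h]\|_{\Lambda_h^{-1}}\le H\,\EE_\pi\|\phi_h\|_{\Lambda_h^{-1}}.
\]
Since $m\le d$, the leading term never exceeds \eqref{eq:jyw}, up to logarithms. With polynomially many actions, $\beta=\tilde O(\sqrt d)$. The first inequality is then the gain over the form of bound in \citet{zanette}, and it can be as large as a factor $H$.

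\vskip4pt
\noindent{\bf Small Datasets:} The number $L$ is a lower confidence bound that the learner can compute. So is the value $\hat V_1(x)$ computed by PEVI, and the proof of \eqref{eq:jyw} bounds $V_1^*(x)-\hat V_1(x)$. One can run both methods and keep the policy with the larger lower bound. Under the assumptions of \citet{jyw}, this achieves the minimum of \eqref{eq:jyw} and \eqref{eq:global} for every $K$, with probability at least $1-2\xi$.

\begin{corollary}[Single-Policy Concentrability]\label{cor:conc}
In setting (I), run Algorithm \ref{alg:global} as in Theorem \ref{thm:global} with $\rho=\sqrt H$. With probability at least $1-\xi$, the following holds for all $C\ge1$ and all $\pi$. If for each $h$ the law of $z_h$ under $\pi$ is at most $C$ times its law in the data, then
\[
V_1^\pi(x)-V_1^{\hat\pi}(x)\lesssim\sqrt{\frac{dH^3C\zeta}{K}}+\frac{d^2H^5C\zeta}{K}.
\]
\end{corollary}
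\begin{proof}See Appendix \ref{app:cor}.\end{proof}

\subsection{Dimension-Free Pessimism: Independent Trajectories}
Let $\gamma=\sqrt{7\zeta+\log|\cA|}$. The second algorithm is a weighted PEVI on the stopped MDP whose penalty multiplier contains no power of $d$ or $H$.

\begin{algorithm}[H]
\caption{Pessimistic Value Iteration with a Logarithmic Multiplier}\label{alg:point}
\begin{enumerate}
\item Run the pilot. Set $\hat V_{H+1}=0$ and $\Gamma_h(z)=12\gamma\|\phi(z)\|_{\hat\Sigma_h^{-1}}$.
\item For $h=H,\dots,1$, set $\hat Q_h=\phi^\top\hat w_h(\hat V_{h+1})-\Gamma_h$. Let $\hat\pi_h(s)$ maximize $\hat Q_h(s,\cdot)$ over $\cA_h(s)$, and set $\hat V_h(s)=\min\{H-h+1,\hat Q_h(s,\hat\pi_h(s))\}$.
\item Return $\hat\pi$ and $L=\hat V_1(x)-1/N$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Dimension-Free Multiplier]\label{thm:point}
In setting (I), suppose $\log|\cA|\le d$. Take any $\rho\in[1,H]$, $\eta=\rho/(400H^2d\sqrt\zeta\,\beta)$ and $\kappa=1/(dH^2)$. With probability at least $1-\xi$, the output of Algorithm \ref{alg:point} satisfies $L\le V_1^{\hat\pi}(x)$ and, for every policy $\pi$,
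\[
V_1^\pi(x)-L\le48\gamma\sum_{h=1}^H\EE_\pi\bigl[J_h\|\phi_h\|_{\Sigma_h^{-1}}\bigr]+Hq(\pi)+\frac1K .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:pfpoint}.\end{proof}
If $\log|\cA|>d$, Theorem \ref{thm:global} already has a multiplier of this size, up to logarithms.

\begin{corollary}[Well-Explored Dataset]\label{cor:well}
In setting (I), suppose $\EE_b[\phi_h\phi_h^\top]\succeq\kappa_0I$ for all $h$, and take $\rho=1$. Let $\Sigma_h^*=K\,\EE_b[\phi_h\phi_h^\top/\max\{1,(\Var_hV_{h+1}^*)(z_h)\}]$. Each of the following holds with probability at least $1-\xi$, for an absolute constant $c$.
\begin{enumerate}[(a)]
\item If $K\ge c\,dH^4\zeta/\kappa_0$, then Algorithm \ref{alg:global} has $\SubOpt\lesssim\sqrt{d\zeta}\sum_h\|\EE_{\pi^*}\phi_h\|_{(\Sigma_h^*)^{-1}}+1/K$.
\item If $K\ge c\,d^3H^4\zeta^2/\kappa_0$ and $\log|\cA|\le d$, then Algorithm \ref{alg:point} has
\[
\SubOpt\lesssim\gamma\sum_h\EE_{\pi^*}\|\phi_h\|_{(\Sigma_h^*)^{-1}}+\frac1K\lesssim H^2\sqrt{\frac{\zeta+\log|\cA|}{\kappa_0K}} .
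\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}
In this setting, \citet[Theorem 2]{xiong} obtain $\tilde O(\sqrt d)\sum_h\EE_{\pi^*}\|\phi_h\|_{(\Sigma_h^*)^{-1}}$, with the sample version of $\Sigma_h^*$, for $K\ge\tilde\Omega(d^2H^6/\kappa_0)$. Part (a) improves both the bound and the threshold. Part (b) with $\kappa_0\asymp1/d$ is the rate $\tilde O(\sqrt d\,H^2/\sqrt K)$ from the introduction.

\subsection{Optimality: Information-Theoretic Lower Bounds}
\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix any algorithm, and let $\hat\pi$ be its output.
\begin{enumerate}[(a)]
\item Let $d\ge1000$ and let $K$ be a multiple of $6(d-3)$. There are a linear MDP with $H=1$ and $|\cA|=2$, and a compliant dataset, with the following property. With probability at least $0.4$, the matrix $\Lambda=\sum_\tau\phi_1^\tau(\phi_1^\tau)^\top$ has least eigenvalue $\gtrsim K/d$ and
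\[
\SubOpt(\hat\pi)\ge\frac{\sqrt d}{200}\max_a\|\phi(x,a)\|_{\Lambda^{-1}} .
\]
\item Let $H$ be even and $K\ge H^2$. There is a linear MDP with $d=5$, $|\cA|=4$ and i.i.d.\ trajectories such that, with $\Sigma_h^*$ as in Corollary \ref{cor:well} and every $\kappa>0$,
\[
\EE\,\SubOpt(\hat\pi)\ge\frac{H^2}{128\sqrt K}\qquad\text{while}\qquad\sum_h\EE_{\pi^*}\|\phi_h\|_{(\Sigma_h^*+\kappa I)^{-1}}\le\sqrt{\frac{30H^3}K}.
\]
\item Let $d,H\ge8$ be even, $C\ge3$ and $K\ge dHC$. There is a linear MDP with $|\cA|=2$ and i.i.d.\ trajectories such that $\pi^*$ satisfies the condition of Corollary \ref{cor:conc} and $\EE\,\SubOpt(\hat\pi)\gtrsim\sqrt{dH^3C/K}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pflower}.\end{proof}
In (a) and (b), the remainder $q(\pi^*)$ vanishes with high probability once $K$ is a large enough polynomial in $d$ and $H$. So (a) shows that the factor $\sqrt d$ in Theorem \ref{thm:global} is necessary in setting (C) even with two actions, and that Theorem \ref{thm:point} does not extend to that setting. Part (b) shows that $V^\dagger$ cannot be replaced by $V^*$ in \eqref{eq:sigma}. Part (c) is a standard tabular construction \citep[compare][]{xiepf}, included to confirm that the leading term of Corollary \ref{cor:conc} is optimal up to logarithms. We do not claim that the remainders, or the factors $\log|\cA|$, are optimal.

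\section{Proofs of the Main Results}
The upper bounds rest on two lemmas, proved in Appendix \ref{app:lem}. Say that a family of functions has \emph{size $p$} if its $\epsilon$-covering number in the supremum norm is at most $(N/\epsilon)^{O(p)}$ for $\epsilon\in(0,1)$. This holds for a union of $N^{O(p)}$ families, each of which depends in an $N^{O(1)}$-Lipschitz way on $O(p)$ real parameters of magnitude $N^{O(1)}$.

\begin{lemma}[Weighted Concentration]\label{lem:conc}
Fix a step $h$, a fold $\cT$, $j\in\{0,1\}$, $p\in[d,d^2]$, $\kappa\ge N^{-2}$ and an interval $\mathcal I\subseteq[-H,2H]$. Let $\cF$ and $\cW$ be deterministic families of size $p$, of functions $\cS\to\mathcal I$ and $\cZ\to[1,H]$ respectively. With probability at least $1-1/N$, the following holds.

Let $f\colon\cS\to\mathcal I$ agree with a member of $\cF$ outside a set negligible at step $h+1$. Let $\varsigma_\tau=\varsigma(z_h^\tau)$ for some $\varsigma\in\cW$. Put $y=jr_h+f(s_{h+1})$ and
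\[
\epsilon_\tau=jr_h^\tau+f(s_{h+1}^\tau)-\EE[y\mid z_h=z_h^\tau],\qquad M=\kappa I+\sum_{\tau\in\cT}\phi_h^\tau(\phi_h^\tau)^\top/\varsigma_\tau^2 .
\]
Suppose that each $\tau\in\cT$ satisfies at least one of the conditions
\begin{itemize}
\item[\rm(R)] $j+|\mathcal I|\le4\varsigma_\tau$;
\item[\rm(V)] $\Var(y\mid z_h=z_h^\tau)\le25\varsigma_\tau^2$ and $4H\sqrt{p\zeta}\,\|\phi_h^\tau\|_{M^{-1}}\le\varsigma_\tau^2$.
\end{itemize}
Then $\|\sum_{\tau\in\cT}\phi_h^\tau\epsilon_\tau/\varsigma_\tau^2\|_{M^{-1}}\lesssim\sqrt{p\zeta}$.
\end{lemma}
Moments of $y$ are computed with $f$ held fixed. Condition (R) always holds when $\varsigma_\tau=H$. In setting (I) we may condition on the other folds, so the families may depend on them.

If $\EE[y\mid z_h=z]=\phi(z)^\top w$, the weighted ridge estimate $\hat w$ of $w$ satisfies
\begin{equation}\label{eq:ridge}
\hat w-w=M^{-1}\Bigl(\sum_{\tau\in\cT}\phi_h^\tau\epsilon_\tau/\varsigma_\tau^2-\kappa w\Bigr).
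\end{equation}
For $p=dm$, $\kappa=\lambda/H^2$ and $\|w\|\le3H\sqrt d$, the lemma therefore gives
\begin{equation}\label{eq:beta}
\|\hat w-w\|_M\le O(\sqrt{dm\zeta})+3\sqrt{d\lambda}\le\beta .
\end{equation}
We also use the following consequence of the Cauchy--Schwarz inequality. For any reals $e_\tau$,
\begin{equation}\label{eq:proj}
\Bigl\|\sum_{\tau\in\cT}\phi_h^\tau e_\tau/\varsigma_\tau^2\Bigr\|_{M^{-1}}\le\sqrt K\max_\tau|e_\tau| .
\end{equation}

\begin{lemma}[Pilot]\label{lem:pilot}
Let $\eta\le\rho/(100H^2\beta)$. With probability at least $1-\xi/2$, the following hold for all $h$.
\begin{enumerate}[(a)]
\item $G_h$ contains every $z$ with $\|\phi(z)\|_{\Lambda_h^{-1}}\le\eta/3$. On $G_h$ we have $\|\phi\|_{\Lambda_{h,i}^{-1}}\le2\eta$ for $i=1,2$.
\item At all states outside a set negligible at step $h$, $G_h$ coincides with a member of a collection $\mathfrak G$ of $N^{O(dm)}$ subsets of $\cZ$. This collection is deterministic in setting (C) and determined by $\cT_0$ in setting (I).
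\item $\sigma_h/2\le\hat\sigma_h\le2\sigma_h$.
\item In setting (I), $\Lambda_h\succeq\frac K6\EE_b[\phi_h\phi_h^\top]$. For $\kappa=\lambda/H^2$, also $\Sigma_h\succeq\frac K6\EE_b[\phi_h\phi_h^\top/\sigma_h^2(z_h)]$.
\end{enumerate}
\end{lemma}
In the next two subsections we work on this event. Parts (a) and (c) give
\begin{equation}\label{eq:transfer}
\PP_\pi(J_H=0)\le q(\pi),\qquad\|\cdot\|_{\hat\Sigma_h^{-1}}\le2\|\cdot\|_{\Sigma_h^{-1}} .
\end{equation}
Each proof excludes at most $2H$ further events of probability $1/N$, so the total failure probability is below $\xi$.

\subsection{Suboptimality of Pessimistic Descent}\label{sec:pfglobal}
\begin{proof}[Proof of Theorem \ref{thm:global}]
Put $D=\sqrt d\,KH^3$. Since $H^2\hat\Sigma_h\succeq\Lambda_{h,2}$, we have
\begin{equation}\label{eq:lev}
\|\phi(z)\|_{\hat\Sigma_h^{-1}}\le2H\eta=\frac{\rho}{50H\beta}\qquad\text{for }z\in G_h .
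\end{equation}

\noindent{\bf Step 1: the weights are valid near $V^\dagger$.}
We claim that
\begin{equation}\label{eq:good}
\|\hat w_h(f)-w_h[f]\|_{\hat\Sigma_h}\le\beta
\end{equation}
whenever $f$ is $V_{h+1}^w$ or $U_{h+1}^{w,v}$ with $\|w_{h+1}\|,\|v_{h+1}\|\le D$, and $\|f-V_{h+1}^\dagger\|_\infty\le\rho$.

Let $\cF$ consist of all functions of these two forms, built from any set in $\mathfrak G$ in place of $G_{h+1}$ and clipped to $[-H,2H]$. For a fixed set, $V^w$ is $1$-Lipschitz in $w$, while $U^{w,v}$ is $1$-Lipschitz in $v$ and $(2D/t)$-Lipschitz in $w$. So $\cF$ has size $dm$. Let $\cW$ consist of the weights in step 3 of the pilot, for any set in $\mathfrak G$ and any coefficient vectors of norm at most $KH^2$. It also has size $dm$. By Lemma \ref{lem:pilot}(b), $f$ agrees with a member of $\cF$ outside a negligible set, and $\hat\sigma_h$ agrees with a member of $\cW$ at the data points.

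Samples outside $G_h$ satisfy (R). On $G_h$, the standard deviation of $r_h+f(s_{h+1})$ is at most $\frac12+\sigma_h+\rho\le5\hat\sigma_h$, and \eqref{eq:lev} gives the second half of (V). Thus \eqref{eq:good} follows from \eqref{eq:beta}.

\vskip4pt
\noindent{\bf Step 2: consistent parameters are nearly optimal at every state.}
Call $w$ \emph{consistent} if $\|w_h\|\le D$ and $\|w_h-\hat w_h(V_{h+1}^w)\|_{\hat\Sigma_h}\le2\beta$ for all $h$. For such $w$ we show by backward induction that
\begin{equation}\label{eq:stab}
\|w_h-w_h[V_{h+1}^w]\|_{\hat\Sigma_h}\le3\beta,\qquad\|V_h^w-V_h^\dagger\|_\infty\le\frac{\rho(H-h+1)}{4H}.
\end{equation}
The second bound at step $h+1$ and \eqref{eq:good} give the first bound at step $h$. By \eqref{eq:lev}, $|\phi^\top w_h-\BB_hV_{h+1}^w|\le0.06\rho/H$ on $G_h$. Moreover, $V_h^w$ exceeds $\max_{a\in\cA_h(s)}\phi^\top w_h$ by an amount in $[0,\delta/2]$, and $\delta/2\le0.05\rho/H$. This gives the second bound at step $h$.

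The same induction shows that the initial $w$ is consistent. Its residuals are zero, and $\|V_{h+1}^w\|_\infty\le2H$ gives $\|w_h\|\le3KH/\kappa\le D$.

Let $W_h$ be the value of $\pi^w$ in the stopped MDP. The difference $V_h^w-U_h^{w,w}$ is $t$ times the entropy of $\pi_h^w$, so it lies in $[0,\delta/2]$. Hence $\|V_h^w-W_h\|_\infty\le\|V_{h+1}^w-W_{h+1}\|_\infty+\rho/(4H)$, and therefore $\|W_h-V_h^\dagger\|_\infty\le\rho/2$.

The choice $v_h=w_h[W_{h+1}]$ has $\|v_h\|\le H\sqrt d$ and $U_h^{w,v}=W_h$. By \eqref{eq:good} it is feasible in step 2 of the algorithm. The minimizer $v$ thus satisfies
\begin{equation}\label{eq:pess}
U_1^{w,v}(x)\le W_1(x)\le V_1^{\pi^w}(x).
\end{equation}

\noindent{\bf Step 3: updates preserve consistency.}
Let $w$ be consistent, let $v$ be feasible, and let $w^+=(1-\alpha)w+\alpha v$. The Hessian of $w_h\mapsto V_h^w(s)$ is $1/t$ times a covariance matrix of features, so it lies between $0$ and $I/t$. Also $\alpha^2\|v_h-w_h\|^2/(2t)\le\alpha\delta/2$. By Taylor's theorem,
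\[
0\le V_h^{w^+}-V_h^w-\alpha(U_h^{w,v}-U_h^{w,w})\le\alpha\delta/2 .
\]
Together with the entropy bound, this gives
\begin{equation}\label{eq:taylor}
\bigl\|V_h^{w^+}-(1-\alpha)V_h^w-\alpha U_h^{w,v}\bigr\|_\infty\le\alpha\delta .
\end{equation}
The map $f\mapsto\hat w_h(f)$ is affine, so \eqref{eq:proj} and \eqref{eq:taylor} yield
\[
\|w_h^+-\hat w_h(V_{h+1}^{w^+})\|_{\hat\Sigma_h}\le(1-\alpha)2\beta+\alpha\beta+\sqrt K\alpha\delta\le2\beta .
\]
Also $\|w_h^+\|\le D$. Every iterate is therefore consistent.

By \eqref{eq:taylor}, each update lowers $V_1^w(x)$ by at least $\alpha\delta$. This quantity stays in $[0,2H]$, so the algorithm returns in step 3. At that point \eqref{eq:pess} gives $L\le U_1^{w,v}(x)\le V_1^{\hat\pi}(x)$.

\vskip4pt
\noindent{\bf Step 4: comparison with $\pi$.}
For the final $w$ we have $V_h^w\ge0$, and $V_h^w(s)\ge\phi(s,a)^\top w_h$ on $G_h$. Apply Lemma \ref{lem:stop}(a) with $\iota_h=\phi^\top(w_h[V_{h+1}^w]-w_h)$. This function is linear in $\phi$, so \eqref{eq:stab} gives
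\[
\EE_\pi[J_h\iota_h(z_h)]\le3\beta\,\|\EE_\pi[J_h\phi_h]\|_{\hat\Sigma_h^{-1}} .
\]
Now \eqref{eq:transfer} and $2\delta\le1/K$ give \eqref{eq:global}.
\end{proof}

\subsection{Suboptimality with a Logarithmic Multiplier}\label{sec:pfpoint}
\begin{proof}[Proof of Theorem \ref{thm:point}]
From $\phi^\top\mu_h(\cS)=1$ we get $\|\phi\|\ge d^{-1/2}$. Since $\Lambda_h\preceq NI$, it follows that $\|\phi\|_{\Lambda_{h,0}^{-1}}\ge\|\phi\|_{\Lambda_h^{-1}}\ge1/N$. If $\eta<1/N$, then every $G_h$ is empty, $q(\pi)=1$ and $L=-1/N$, and the theorem is trivial. So assume $\eta\ge1/N$, which implies $400Hd\beta\le N$.

Condition on the folds $\cT_0$ and $\cT_1$. This fixes $G_h$, $V_h^\dagger$ and $\hat\sigma_h$. Write $\|\cdot\|_h$ for $\|\cdot\|_{\hat\Sigma_h^{-1}}$ and $\varsigma_\tau$ for $\hat\sigma_h(z_h^\tau)$. Since $d\lambda H^2\hat\Sigma_h\succeq\Lambda_{h,2}$,
\begin{equation}\label{eq:lev2}
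\|\phi(z)\|_h\le2H\eta\sqrt{d\lambda}\le\frac{\rho}{60H\sqrt d\,\beta}\qquad\text{for }z\in G_h .
\end{equation}
Put $\Delta=\gamma\rho/(\sqrt d\,\beta)$. Then $2\Gamma_h\le\Delta/(2H)$ on $G_h$, and $HN^{-3}\le\Delta/(2H)$. Also $3\le\gamma\le3\beta$, where the upper bound uses $\log|\cA|\le d$.

\vskip4pt
\noindent{\bf Step 1: the reference noise, one state at a time.}
Let $\cG$ be generated by the first two folds and $(z_h^\tau)_{\tau\in\cT_2}$. The event that \eqref{eq:lev2} and Lemma \ref{lem:pilot}(c) hold at step $h$ belongs to $\cG$, and we argue on it. Given $\cG$, the variables
\[
\epsilon_\tau^\dagger=r_h^\tau+V_{h+1}^\dagger(s_{h+1}^\tau)-(\BB_hV_{h+1}^\dagger)(z_h^\tau),\qquad\tau\in\cT_2,
\]
are independent and centered. Each ranges over an interval of length $H$ and has variance at most $9\varsigma_\tau^2$.

Fix $z$ and put $c_\tau=\gamma\,\phi(z)^\top\hat\Sigma_h^{-1}\phi_h^\tau/(\varsigma_\tau^2\|\phi(z)\|_h)$, so that $\sum_\tau c_\tau^2\varsigma_\tau^2\le\gamma^2$. We have $\log\EE[e^{\pm c_\tau\epsilon_\tau^\dagger}\mid\cG]\le9c_\tau^2\varsigma_\tau^2$. For $z_h^\tau\notin G_h$ this follows from Hoeffding's lemma. For $z_h^\tau\in G_h$ it follows from $e^u\le1+u+u^2$ on $[-1,1]$, because \eqref{eq:lev2} gives $|c_\tau|H\le1$. By the Chernoff bound,
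\begin{equation}\label{eq:ref}
\Bigl|\phi(z)^\top\hat\Sigma_h^{-1}\sum_{\tau\in\cT_2}\phi_h^\tau\epsilon_\tau^\dagger/\varsigma_\tau^2\Bigr|\le10\gamma\|\phi(z)\|_h
\end{equation}
fails with conditional probability at most $2e^{-\gamma^2}$.

Let $B_h$ be the set of states at which \eqref{eq:ref} fails for some action, with $B_h=\emptyset$ off the above event and $B_{H+1}=\emptyset$. We have $2|\cA|e^{-\gamma^2}\le N^{-6}$. By Lemma \ref{lem:dom}, we may assume that each $B_h$ is negligible at step $h$ and that $x\notin B_1$.

\vskip4pt
\noindent{\bf Step 2: the advantage noise.}
Let $g=\hat V_{h+1}-V_{h+1}^\dagger$, and let $\bar g$ be $g$ clipped to $[-\Delta,\Delta]$. The function $\hat V_{h+1}$ is $1$-Lipschitz in the vector $\hat w_{h+1}(\hat V_{h+2})$ and in the matrix $12\gamma\hat\Sigma_{h+1}^{-1/2}$. Both have norm $N^{O(1)}$, and $\rho/\Delta\le N$. So $\rho\bar g/\Delta$ belongs to a fixed family of size $d^2$ with values in $[-\rho,\rho]$.

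Apply Lemma \ref{lem:conc} to this family, with $j=0$ and $\cW=\{\hat\sigma_h\}$. Condition (R) holds for every sample. For $c_1$ large enough,
\begin{equation}\label{eq:adv}
\Bigl\|\sum_{\tau\in\cT_2}\phi_h^\tau\,\frac{\bar g(s_{h+1}^\tau)-(\PP_h\bar g)(z_h^\tau)}{\varsigma_\tau^2}\Bigr\|_h\le\frac\Delta\rho\,O(d\sqrt\zeta)\le\gamma .
\end{equation}

\noindent{\bf Step 3: induction.}
We show that $|\hat V_h-V_h^\dagger|\le(H-h+1)\Delta/H$ outside $B_h$. Assume this at step $h+1$. Then $g=\bar g$ outside $B_{h+1}$. By \eqref{eq:proj}, replacing $\bar g$ by $g$ changes the left side of \eqref{eq:adv} by at most $\sqrt KHN^{-3}\le1$. The regularization term in \eqref{eq:ridge} satisfies $\|\kappa w_h[\hat V_{h+1}]\|_h\le\sqrt\kappa\,H\sqrt d=1$.

Adding these contributions to \eqref{eq:ref} gives a multiplier $10\gamma+\gamma+2\le12\gamma$. Hence
\begin{equation}\label{eq:sandwich}
\BB_h\hat V_{h+1}-2\Gamma_h\le\hat Q_h\le\BB_h\hat V_{h+1}\le H-h+1\qquad\text{at all }(s,a)\text{ with }s\notin B_h .
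\end{equation}
For such $s$,
\[
|\hat V_h(s)-V_h^\dagger(s)|\le\sup_{G_h}\bigl(2\Gamma_h+\PP_h|g|\bigr)\le\frac\Delta{2H}+\frac{(H-h)\Delta}H+HN^{-3}.
\]
This closes the induction.

\vskip4pt
\noindent{\bf Step 4: conclusion.}
Under any policy started at $x$, the event $s_h\in B_h$ has probability at most $N^{-3}$. Summing the upper bound in \eqref{eq:sandwich} along $\hat\pi$ in the stopped MDP gives $\hat V_1(x)\le V_1^{\hat\pi}(x)+H^2N^{-3}$. Hence $L\le V_1^{\hat\pi}(x)$.

By the lower bound in \eqref{eq:sandwich}, Lemma \ref{lem:stop}(a) applies to $\hat V$ with $\iota_h=2\Gamma_h+H\mathbf 1\{s\in B_h\}$. Together with \eqref{eq:transfer} and $H^2N^{-3}+1/N\le1/K$, this proves the theorem.
\end{proof}

\subsection{Construction of the Hard Instances}\label{sec:pflower}
\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $k=d-3$, $n=K/(3k)$ and $\epsilon=1/(4\sqrt n)$. Note that $n$ is even. Name the basis vectors $e_A,e_B,e_0,e_1,\dots,e_k$, and let $\phi=\psi/\sqrt3$, where
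\[
\psi(x,1)=e_A+e_0,\quad\psi(x,2)=e_B,\quad\psi(x',\cdot)=e_A,\quad\psi((j,v),\cdot)=e_A-ve_0+e_j .
\]
The states are $x$, $x'$ and the pairs $(j,v)\in[k]\times[-1,1]$. Rewards are Bernoulli with mean $\psi^\top\vartheta$, where
\[
\vartheta_A=\tfrac12,\quad\vartheta_B=\tfrac12+\tfrac\epsilon2,\quad\vartheta_0=\omega\epsilon,\quad\vartheta_j=\omega\epsilon\chi_j,\qquad\omega\in\{0,1\},\ \chi\in\{\pm1\}^k .
\]
With $\theta_1=\sqrt3\vartheta$ and $\mu_1=\sqrt3(e_A+e_B)\delta_{x'}$, Definition \ref{def:lin} holds. At $x$, action 1 is optimal if $\omega=1$ and action 2 is optimal if $\omega=0$. The gap is $\epsilon/2$ in both cases.

The experimenter takes $kn$ samples at $x'$ and $kn$ at $(x,2)$. Then, for each $j$, it samples the states $(j,v_1^j),\dots,(j,v_n^j)$ in order. Here $v_1^j=0$ and
\[
v_{i+1}^j=v_i^j+2\epsilon y_i^j\bigl(1-(v_i^j)^2\bigr)\in[-1,1],
\]
where $y_i^j=2r-1$ and $r$ is the reward just observed. These data are compliant.

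Let $\omega=1$ and let $\chi$ be uniform. Given $\chi$ and the past, $y_i^j=y$ has probability $\frac12(1+2\epsilon y(\chi_j-v_i^j))$. If $v_i^j$ is the posterior mean of $\chi_j$, then $y_i^j$ is a fair sign given the past, and by Bayes' rule $v_{i+1}^j$ is the next posterior mean. By induction, the data under this mixture have \emph{exactly} the same law as under $\omega=0$.

Under that law, the sequences $v^j$ are i.i.d.\ martingales with $\EE(v_i^j)^2\le4\epsilon^2n=1/4$. Each increment has second moment at least $4\epsilon^2(1-2\EE(v_i^j)^2)\ge1/(8n)$. Let $X_j=\min_c\sum_{i\le n}(v_i^j-c)^2\in[0,n]$. Then
\[
\EE X_j\ge\frac12\sum_{i\le n/2}\EE(v_{i+n/2}^j-v_i^j)^2\ge\frac n{64}.
\]
By the Chernoff bound, the event $E=\{\sum_jX_j\ge kn/128\}$ has probability at least $1-e^{-k/512}\ge0.8$. On $E$, for every $u\in\RR^d$,
\[
3u^\top\Lambda u=kn(u_A^2+u_B^2)+\sum_{j,i}(u_A+u_j-v_i^ju_0)^2\ge kn\bigl(u_A^2+u_B^2+u_0^2/128\bigr).
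\]
This gives $\|\phi(x,a)\|_{\Lambda^{-1}}^2\le129/(kn)$ for both actions. Summing $u_j^2\le3[(u_A+u_j-v_i^ju_0)^2+u_A^2+u_0^2]$ over $j$ and $i$ also gives $u^\top\Lambda u\gtrsim n\|u\|^2$.

Split $E$ according to whether $\hat\pi(1\mid x)\ge1/2$. One part has probability at least $0.4$. So either for $\omega=0$, or for $\omega=1$ and some $\chi$, with probability at least $0.4$ the event $E$ holds and $\SubOpt(\hat\pi)\ge\epsilon/4$. Finally, $\epsilon/4\ge(\sqrt d/200)\sqrt{129/(kn)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
There are three states $x,u,o$. The four actions at $x$ have features $e_1$, $(e_1+e_2)/2$, $e_2$, $e_3$. The pair $(u,1)$ has feature $e_4$, and all other pairs have feature $e_5$. Let $\epsilon=K^{-1/2}\le1/H$ and $\Delta_h=\epsilon(H-h)/4$. Model $\omega\in\{0,1\}$ has deterministic rewards and is specified on the basis vectors as follows.
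\begin{center}
\begin{tabular}{c|ccccc}
 & $e_1$ & $e_2$ & $e_3$ & $e_4$ & $e_5$\\ \hline
reward & $1$ & $1$ & $1-\Delta_h$ & $0$ & $0$\\
next state & $u$ with probability $\omega\epsilon$, else $x$ & $u$ & $x$ & $x$ if $\omega=0$, $o$ if $\omega=1$ & $o$
\end{tabular}
\end{center}
The data trajectories start at $x$. There the behavior policy plays actions 2 and 3 with probability $1/(2H)$ each, and action 4 otherwise. Elsewhere it plays action 2.

In model 0, $V_h^*(x)=H-h+1$ and $V_h^*(u)=H-h$. Action 1 is optimal at $x$, and every other action has gap at least $\Delta_h$. In model 1, $V_h^*(u)=0$ and $V_{h+1}^*(x)\ge3(H-h)/4$. Action 4 is optimal at $x$, and action 1 has gap $\epsilon V_{h+1}^*(x)-\Delta_h\ge\Delta_h$.

Fix a policy, and let $p_h$ be its probability of being at $x$ at step $h$ in model 1. This is nonincreasing in $h$, and the corresponding probability in model 0 is at least $p_h$. The two suboptimalities therefore sum to at least $\sum_hp_h\Delta_h$. If $p_{H/2}\ge1/2$, this is at least $\epsilon H^2/32$. Otherwise the policy has value at most $3H/4$ in model 1, where $V_1^*(x)\ge7H/8$. So the sum is at least $\epsilon H^2/32$ in both cases.

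The two data laws differ only in the transitions from $(x,2)$, and at most $K/2$ of these occur in expectation. Each contributes $-\frac12\log(1-\epsilon^2)\le\epsilon^2$ to the Kullback--Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\EE\,\SubOpt(\hat\pi)\ge\epsilon H^2/128$ in one of the models.

A data trajectory is at $x$ at step $h$ with probability at least $(1-1/H)^{H-1}\ge1/3$. In model 0, all variances of $V^*$ are at most $1$, so $\Sigma_h^*$ gives weight at least $K/(6H)$ to each of $\phi(x,2)$ and $\phi(x,3)$. The optimal policy visits only $e_1=2\phi(x,2)-\phi(x,3)$, whose squared norm is thus at most $30H/K$. In model 1 it visits only $e_3$, which has variance zero and weight at least $K/6$. Summing over $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Use one-hot features, with the states $x$, $1,\dots,S$, and two absorbing states called good and bad. Here $S=d/2-3$. The reward is $1$ in the good state and $0$ elsewhere. From $x$ the process moves to a uniform state in $[S]$. At steps $2\le h\le H/2$ it leaves $i\in[S]$ with probability $1/H$, and at later steps it stays. On leaving, it enters the good state with probability $\frac12$ under action 1 and $\frac12+\epsilon\omega_{h,i}$ under action 2, and the bad state otherwise. Here $\omega_{h,i}\in\{\pm1\}$ and $\epsilon=\sqrt{SCH/(44K)}\le1/4$.

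The behavior policy plays action 2 with probability $1/C$ at these pairs $(h,i)$, and action 1 in all other cases. Let $\pi^*$ play action 1 wherever the action is irrelevant. Its occupancy ratio is at most $C$ on $[S]$ and at most $3$ elsewhere.

The pair $(h,i)$ is visited with a probability in $[1/(2S),1/S]$ that does not depend on the policy. Suboptimality is additive over these pairs, and a wrong action at one of them costs at least $\epsilon/(4S)$. Flipping one sign changes the data law by a Kullback--Leibler divergence of at most $22\epsilon^2K/(SCH)=1/2$. Under uniform signs, each action is therefore wrong with probability at least $1/4$. The average suboptimality is at least $(H/2-1)\epsilon/16\gtrsim\sqrt{dH^3C/K}$.
\end{proof}

\appendix
\section{Proofs of the Concentration and Pilot Lemmas}\label{app:lem}
\begin{proof}[Proof of Lemma \ref{lem:conc}]
First replace $f$ by the member of $\cF$ with which it agrees outside a negligible set. This changes each $\epsilon_\tau$ by at most $3HN^{-3}$, so by \eqref{eq:proj} it changes the norm in question by at most $1$. It changes each conditional standard deviation by at most $3HN^{-3/2}\le1$. We may thus assume $f\in\cF$, with $36$ in place of $25$ in (V).

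For a bounded function $c\colon\cZ\to\RR$, let $\Psi_\tau(c,f)$ be the logarithm of the moment generating function of the centered variable $y$ given $z_h=z_h^\tau$, evaluated at $c(z_h^\tau)$. Put
\[
Z(c,f)=\sum_{\tau\in\cT}\bigl(c(z_h^\tau)\epsilon_\tau-\Psi_\tau(c,f)\bigr).
\]
For fixed $c$ and $f$, compliance gives $\EE e^{Z(c,f)}=1$. Let $c$ range over the functions $u^\top\phi/\varsigma^2$ with $\|u\|\le N^3$ and $\varsigma\in\cW$. They form a family of size $p$, and $Z$ is $N^{O(1)}$-Lipschitz in $(c,f)$ for the supremum norm. Markov's inequality and a union bound over a net show that, with probability at least $1-1/N$, we have $Z(c,f)\le O(p\zeta)$ for all such $c$ and all $f\in\cF$.

On this event, let $b=\sum_\tau\phi_h^\tau\epsilon_\tau/\varsigma_\tau^2$, which we may assume is nonzero. Choose $u=\sqrt{p\zeta}\,M^{-1}b/\|b\|_{M^{-1}}$. Then $\|u\|_M^2=p\zeta$, and so $\|u\|\le N^3$. With $c_\tau=u^\top\phi_h^\tau/\varsigma_\tau^2$,
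\[
\sum_\tau c_\tau\epsilon_\tau=\sqrt{p\zeta}\,\|b\|_{M^{-1}},\qquad\sum_\tau c_\tau^2\varsigma_\tau^2\le p\zeta .
\]
Under (R), Hoeffding's lemma gives $\Psi_\tau\le2c_\tau^2\varsigma_\tau^2$. Under (V), we have $4H|c_\tau|\le1$, and the centered variable is bounded by $4H$. The inequality $e^v\le1+v+v^2$ on $[-1,1]$ then gives $\Psi_\tau\le36c_\tau^2\varsigma_\tau^2$. Therefore $\sqrt{p\zeta}\,\|b\|_{M^{-1}}\le36p\zeta+O(p\zeta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We exclude at most $10H$ events, each of probability at most $2d/N$. Their total probability is below $\xi/2$.

\vskip4pt
\noindent{\bf Parts (a) and (b) in setting (C).}
Part (a) holds because of the clipping in the definition of $u_h$. For (b), let $B_h$ be the set of states $s$ at which
\[
\|R\Lambda_h^{-1/2}\phi(s,a)\|\big/\|\phi(s,a)\|_{\Lambda_h^{-1}}\notin[2/3,3/2]\quad\text{for some }a\in\cA .
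\]
It is empty if $m=d$. Otherwise, given the data, the Chernoff bound for a $\chi_m^2$ variable shows that a given state lies in $B_h$ with probability at most $2|\cA|e^{-m/8}\le N^{-6}$. By Lemma \ref{lem:dom}, we may assume that $B_h$ is negligible at step $h$.

Rounding changes $\|R\Lambda_h^{-1/2}\phi\|$ by at most $dN^{-2}\|\phi\|\le0.1\|\phi\|_{\Lambda_h^{-1}}$, because $\Lambda_h\preceq NI$. Outside $B_h$ the clipping is therefore inactive, and $G_h$ coincides with $\{\|S_h\phi\|\le\eta\}$. Since $\EE\|R\|_{\mathrm F}^2=d$, we may assume $\|R\|_{\mathrm F}\le N$. Then $S_h$ lies in a deterministic set of $N^{O(dm)}$ matrices, which defines $\mathfrak G$.

\vskip4pt
\noindent{\bf Parts (a), (b) and (d) in setting (I).}
For (b), take $\mathfrak G=\{G_1,\dots,G_H\}$. Let $\bar\Lambda=\lambda I+\frac K3\EE_b[\phi_h\phi_h^\top]$. Lemma \ref{lem:chernoff} gives $\frac12\bar\Lambda\preceq\Lambda_{h,i}\preceq\frac32\bar\Lambda$ for $i=0,1,2$. Hence $\Lambda_{h,0}\preceq3\Lambda_{h,i}$ and $\Lambda_{h,0}\preceq\Lambda_h\preceq7\Lambda_{h,0}$. This proves (a) and the first claim of (d).

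For the second claim, condition on the fold $\cT_0$, which fixes $\sigma_h$, and assume $\Lambda_{h,0}\preceq\frac32\bar\Lambda$. The conditional mean $\bar\Sigma$ of $\Sigma_h$ satisfies $H^2\bar\Sigma\succeq\bar\Lambda$. So $\|\phi\|^2_{\bar\Sigma^{-1}}/\sigma_h^2$ is at most $1/\lambda$ off $G_h$, and at most $\frac32H^2\eta^2/\rho^2\le1/\lambda$ on $G_h$. Lemma \ref{lem:chernoff} gives $\Sigma_h\succeq\bar\Sigma/2$, which implies the claim.

\vskip4pt
\noindent{\bf Part (c).}
The regressions in the pilot are weighted regressions with $\varsigma\equiv H$, $\kappa=\lambda/H^2$ and $M=\Lambda_{h,1}/H^2$. The functions $V'_{h+1}$ and $(V'_{h+1})^2/H$ take values in $[0,H]$ and are $2$-Lipschitz in $b_{h+1,0}$, whose norm is at most $KH$. By (b), they agree outside a negligible set with members of a family of size $dm$. Condition (R) holds, so \eqref{eq:beta} applies.

By (a), we have $\beta\|\phi\|_{M^{-1}}\le\rho/(50H)$ on $G_h$. So on $G_h$ each of
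\[
|\phi^\top b_{h,0}-\BB_hV'_{h+1}|,\qquad|\phi^\top b_{h,1}-\PP_hV'_{h+1}|,\qquad H^{-1}|\phi^\top b_{h,2}-\PP_h(V'_{h+1})^2|
\]
is at most $\rho/(50H)$. The first bound gives $\|V'_h-V_h^\dagger\|_\infty\le\rho/50$ by induction. The other two give
\[
|\phi^\top b_{h,2}-(\phi^\top b_{h,1})^2-\Var_hV'_{h+1}|\le4\rho/50 .
\]
The square root is $1/(2\rho)$-Lipschitz on $[\rho^2,H^2]$, and a standard deviation is $1$-Lipschitz in the supremum norm. Hence $|\hat\sigma_h-\sigma_h|\le2/50+\rho/50\le\sigma_h/2$ on $G_h$. Off $G_h$ the two weights are equal.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}
We work on the events constructed in the proofs of the theorems. They include the event of Lemma \ref{lem:pilot}.

\begin{proof}[Proof of Corollary \ref{cor:conc}]
Let $\mathsf v_h=\EE_\pi[J_h\sigma_h^2(z_h)]$. For any $u\in\RR^d$, the Cauchy--Schwarz inequality, the condition on $\pi$ and Lemma \ref{lem:pilot}(d) give
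\[
\bigl(u^\top\EE_\pi[J_h\phi_h]\bigr)^2\le\mathsf v_h\,C\,\EE_b\bigl[(u^\top\phi_h)^2/\sigma_h^2(z_h)\bigr]\le\frac{6C\mathsf v_h}K\|u\|_{\Sigma_h}^2 .
\]
By Lemma \ref{lem:stop}(b), $\sum_h\mathsf v_h\le H\rho^2+2H^2=3H^2$. Hence
\[
\sum_h\|\EE_\pi[J_h\phi_h]\|_{\Sigma_h^{-1}}\le\sqrt{18CH^3/K}.
\]
Lemma \ref{lem:pilot}(d) also gives $\EE_\pi\|\phi_h\|_{\Lambda_h^{-1}}^2\le6Cd/K$. By \eqref{eq:q}, $Hq(\pi)\le54CdH^2/(K\eta^2)$. Finally, $\eta^{-2}=10^4H^3\beta^2$ and $\beta^2\lesssim d\zeta$. Substituting into \eqref{eq:global} proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:well}]
In each part, the condition on $K$ implies $K\kappa_0\ge54/\eta^2$ for the corresponding $\eta$. By Lemma \ref{lem:pilot}(a,d), $G_h=\cZ$ and $q\equiv0$. So $J_h=1$ and $V^\dagger=V^*$.

For $\kappa=\lambda/H^2$, Lemma \ref{lem:pilot}(d) reads $\Sigma_h\succeq\Sigma_h^*/6$, and (a) follows from Theorem \ref{thm:global}. Moreover, $\Sigma_h^*\succeq(K\kappa_0/H^2)I\succeq(12\lambda/H^2)I$. Lowering the regularizer to $1/(dH^2)$ therefore leaves $\Sigma_h\succeq\Sigma_h^*/12$. Part (b) follows from Theorem \ref{thm:point} and $\|\phi\|_{(\Sigma_h^*)^{-1}}\le H/\sqrt{K\kappa_0}$.
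\end{proof}

\section{Supporting Lemma}
\begin{lemma}[Matrix Chernoff Bound]\label{lem:chernoff}
Let $M_0\succeq0$ be deterministic, and let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices. Suppose that $M=M_0+\sum_i\EE X_i$ is positive definite and that $X_i\preceq M/\lambda$ almost surely. Then $\frac12M\preceq M_0+\sum_iX_i\preceq\frac32M$ with probability at least $1-2de^{-\lambda/10}$.
\end{lemma}
\begin{proof}
Split $M_0$ into $\lceil\lambda\rceil$ equal summands, conjugate all summands by $M^{-1/2}$, and apply Theorem 1.1 of \citet{tropp} with relative deviation $1/2$.
\end{proof}

\end{document}
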